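# Irreversibility of training in infinitely wide deep linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-width limit of deep linear networks under the maximal update parametrization, trained in continuous time on an arbitrary stream of data. We prove that the variance of the output weights never falls below its initial value, and we identify its gain with a large deviation rate. With three or more layers, the variance returns to its initial value if and only if the predictor has retraced its own path.

Consequently, the final weights determine the whole trajectory of the predictor, up to time changes and backtracking. This remains true if the weights are known only up to rotations of the hidden layers. With two layers, the same information is a function of the final predictor alone.

## 1. Introduction

Chizat, Colombo, Fernández-Real and Figalli [6] showed that a three-layer linear network under the maximal update parametrization ($\mu$P) of [21] has a deterministic limit as its width grows. The limit is again a linear network, $x\mapsto B^\top(\Lambda+G)Ax$, in which a fixed band matrix $\Lambda$ on $\ell^2$ replaces the random middle layer. They proved that, on a fixed regression problem, its predictor converges to the solution of minimal norm. They also derived, formally, a similar model at every depth.

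The predictor has $d$ coordinates, while the state $(A,G,B)$ has infinitely many. What do the other coordinates record? The simplest statistic is $\|B\|^2$, the variance of the output weights. It starts at $1$, and its derivative, computed in [6, Proposition 5.1], has no sign. Suppose that we may choose the data freely at each instant.

- Can training bring the variance below $1$?
- Once the variance has grown, can further training bring it back to $1$?
- How much of the past can be read from the trained weights?

We answer these questions at every depth. The variance never drops below $1$. From three layers on, the only way back to $1$ is to undo the entire training in reverse order. For instance, leading the predictor around a small circle, back to zero, leaves the weights strictly larger. It follows that the trained weights determine the training trajectory, apart from its speed and the portions that were exactly retraced. We make no genericity assumption, and the trajectory need only be Lipschitz.

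The inequality comes from a short thermodynamic argument at finite width. Most of the work concerns the case of equality.

### 1.1. Related work

Gradient flow conserves the differences between Gram matrices of adjacent layers [2, 7]. Marcotte, Gribonval and Peyré [14] asked whether deep networks have further conservation laws. For linear networks of finite width, Yi and You [22] proved that locally there are none, under mild conditions on the widths and ranks. These laws do not imply our inequality; see remark (ii) below. The question of when the dynamics closes on fewer variables is studied in [3, 15], and a mean-field description of deep linear networks from random initialization is given in [5]. Path dependence as an obstacle to unlearning appears, for ridge regression, in [23]. We are not aware of an earlier characterization of the continuous training histories that lead to the same deep network.

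Our change of variables is the one behind Jarzynski's identity [11] and the passivity of Gibbs states. Computing one large deviation rate in two ways is the method of Gamboa, Nagel and Rouault [8], and our neighborhoods are modelled on Voiculescu's microstates. Thermodynamic arguments have been applied to noisy training [18] and to the irreversibility caused by finite step sizes [24]. The dynamics considered here has neither noise nor discretization error.

Hambly and Lyons [9] proved that iterated integrals determine a path of bounded variation up to tree-like equivalence; see also [4]. We borrow from them, and from Lyons and Xu [13], the idea of developing a path into hyperbolic space at large scales. The length of the reduced path was recently recovered from its iterated integrals by Medwed [16], and from its hyperbolic developments by Schell [17, Theorem 3.20]. These results use all iterated integrals, or all dilations of the path, whereas a network is driven once, at one scale. In our argument the scale parameter is supplied by the continuous spectrum of the middle layer. The resulting development contains a potential that depends on the solution, so we give a separate proof of its rigidity.

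### 1.2. Organization of the paper

Section 2 states the results. Section 3 proves the entropy formula, and with it the inequality. Section 4 shows that equality forces the last layer to return to its initial value, up to sign. Section 5 deduces that the path is tree-like and completes the proofs.

## 2. Presentation of the main results

### 2.1. Setting

As in [6], $L$ is the number of middle layers, so $L=1$ is the three-layer case. Unless stated otherwise, $L\ge1$ and $d\ge1$ are arbitrary.

A *network* is a tuple $\theta=(W_0,\dots,W_{L+1})$ of bounded operators $W_\ell:\mathcal H_{\ell-1}\to\mathcal H_\ell$ between real Hilbert spaces, with $\mathcal H_{-1}=\mathbb R^d$ and $\mathcal H_{L+1}=\mathbb R$. We put
$$A=W_0,\qquad B=W_{L+1}^\top,\qquad P_\ell=W_\ell\cdots W_0,\qquad P_{-1}=\mathrm{Id}.$$
The predictor is $\lambda=P_{L+1}^\top\in\mathbb R^d$. We write $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms, and $\|\theta\|_{\rm op}=\max_\ell\|W_\ell\|_{\rm op}$.

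Given a Lipschitz path $\gamma:[0,T]\to\mathbb R^d$ with $\gamma(0)=0$, consider the system
$$\dot W_\ell=b_\ell\,a_{\ell-1}^\top\quad(0\le\ell\le L+1),\qquad a_\ell=P_\ell\dot\gamma,\qquad b_{L+1}=1,\quad b_{\ell-1}=W_\ell^\top b_\ell. \tag{2.1}$$
It is an ordinary differential equation for the Hilbert–Schmidt increment $\theta(t)-\theta(0)$. Gradient flow for a loss $\mathcal L$ and time-dependent data $\rho_t$ is the case
$$\dot\gamma=-\xi_t,\qquad \xi_t=\int x\,\mathcal L'(\lambda\cdot x,y)\,d\rho_t(x,y).$$
Conversely, every solution of (2.1) is a gradient flow for the square loss, with the single sample $(x,y)=(\dot\gamma,\lambda\cdot\dot\gamma+1)$ at time $t$.

Direct differentiation gives the familiar identities
$$\frac d{dt}\|W_\ell\|^2=2\lambda\cdot\dot\gamma,\qquad \frac d{dt}\big(W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}\big)=0, \tag{2.2}$$
the first whenever the norm is finite, and
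$$\dot\lambda=\Theta\dot\gamma,\qquad \Theta=\sum_{\ell=0}^{L+1}\|b_\ell\|^2P_{\ell-1}^\top P_{\ell-1}. \tag{2.3}$$

### 2.2. Finite and infinite width

Let $\theta^m$ be the random network with hidden spaces $\mathbb R^m$ and independent centered Gaussian entries of variance $1/m$. In the scale-free variables of [6, Section 2.2], this corresponds to $A=U^m/\sqrt m$ and $B=V^m/\sqrt m$. The layer-wise learning rates of $\mu$P then become exactly (2.1).

The infinite-width initialization $\theta^\infty$ is described by a forest $\mathfrak F$ whose vertices have *levels* in $\{0,\dots,L\}$. There are $d$ roots $o_1,\dots,o_d$ of level $0$ and one root $o_*$ of level $L$. A vertex of level $\ell$ has exactly one child of each level $\ell\pm1$ that lies in $\{0,\dots,L\}$. We write $|v|$ for the distance from $v$ to its root.

Let $\mathcal H_\ell$ have an orthonormal basis $(e_v)$ indexed by the vertices of level $\ell$. Let $\Lambda$ be the adjacency operator of $\mathfrak F$, and $\Lambda_\ell$ its block from level $\ell-1$ to level $\ell$. Then $\theta^\infty$ is given by
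$$A=(e_{o_1},\dots,e_{o_d}),\qquad W_\ell=\Lambda_\ell\quad(1\le\ell\le L),\qquad B=e_{o_*}.$$
For $L=1$ this is the model of [6, Section 2.3], with the basis relabelled. For $L\ge2$ it is the model of [6, Section 6.1].

A *run* is a Lipschitz path $\gamma$ together with a solution of (2.1) on $[0,T]$ that starts at $\theta^\infty$. Along a run we write $W_\ell=\Lambda_\ell+G_\ell$.

### 2.3. Moments and trees

A *moment of degree $n$* of a network is a matrix entry of a well-defined product of $n$ factors $W_\ell$, $W_\ell^\top$ that begins and ends in $\mathcal H_{-1}$ or $\mathcal H_{L+1}$. Examples are $\|B\|^2$ and the entries of $\lambda$ and of $P_\ell^\top P_\ell$. Moments are invariant under rotations of the hidden spaces. At finite width they can be computed without knowing the initialization.

We denote by $\mathcal N_{n,R}(\theta)$ the class of networks $\tilde\theta$, on any hidden spaces, such that $\|\tilde\theta\|_{\rm op}\le R$ and all moments of degree at most $n$ are within $1/n$ of those of $\theta$.

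A *real tree* is a metric space in which any two points are joined by a unique arc, and this arc is a geodesic. A path $x$ *factors through* a map $\phi$ if $\phi(s)=\phi(t)$ implies $x(s)=x(t)$. Following [9, 4], we call $x$ *tree-like* if it factors through a continuous map $\phi$ from $[0,T]$ onto a real tree, with $\phi(0)=\phi(T)$. Informally, every step of $x$ is later retraced.

Two paths with the same endpoints are *equivalent* if the first, followed by the reverse of the second, is tree-like. Two injective paths are equivalent exactly when they differ by a time change, since both halves of $\phi$ then parametrize the same arc.

### 2.4. Main statements

**Theorem 2.1 (Irreversibility).** *Every run satisfies $\|B(T)\|\ge1$. Moreover, the following are equivalent:*

- *(a) $\|B(T)\|=1$;*
- *(b) $\theta(T)=\theta^\infty$;*
- *(c) the path $\gamma$ is tree-like;*
- *(d) the path $t\mapsto\lambda(t)$ is tree-like.*

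**Theorem 2.2 (Memory).** *For two runs, on $[0,T]$ and $[0,\tilde T]$, the following are equivalent:*

- *(a) $\theta(T)$ and $\tilde\theta(\tilde T)$ have the same moments;*
- *(b) $\theta(T)=\tilde\theta(\tilde T)$;*
- *(c) the paths $\gamma$ and $\tilde\gamma$ are equivalent;*
- *(d) the paths $\lambda$ and $\tilde\lambda$ are equivalent.*

The inequality in Theorem 2.1 comes from an identity: the gain in variance measures how unlikely an untrained network is to resemble the trained one.

**Theorem 2.3 (Entropy formula).** *For every run and every sufficiently large $R$,*
$$\lim_{n\to\infty}\limsup_{m\to\infty}\frac1m\log\mathbb P\big(\theta^m\in\mathcal N_{n,R}(\theta(T))\big)=-\frac{L+2}2\big(\|B(T)\|^2-1\big).$$
*The same holds with $\liminf$ in place of $\limsup$.*

Here is a consequence for networks trained to convergence.

**Corollary 2.4 (Pretraining is never erased).** *Let $L=1$ and take the square loss. Let $\rho,\tilde\rho$ have finite second moments, and suppose that $\int xy\,d\rho$ and $\int xy\,d\tilde\rho$ are linearly independent. Starting from $\theta^\infty$, train one network on $\rho$ for a time $T_1>0$ and on $\tilde\rho$ afterwards. Train another on $\tilde\rho$ only. Both converge as $t\to\infty$, and their limits do not have the same moments.*

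If the input covariance of $\tilde\rho$ is invertible, these two limits compute the same function. We add four remarks.

**(i) Two layers have no such memory.** For $L=0$, the square matrix $Y=(A,B)$ starts at the identity and solves
$$\dot Y=Y\begin{pmatrix}0&\dot\gamma\\ \dot\gamma^\top&0\end{pmatrix}.$$
Thus $Y^\top Y$ is a positive definite element of $SO(d,1)$, that is, a boost. It is determined by its last column $(\lambda,\|B\|^2)$, and $\|B\|^4=1+\|\lambda\|^2$. Hence all moments are functions of the current predictor.

**(ii) The inequality does not follow from the conserved operators.** For $L=1$ these are $W_1W_1^\top-BB^\top$ and $W_1^\top W_1-AA^\top$. Both are direct sums of the Jacobi matrices of Section 4.2. They have the eigenvalue $-\frac12$, with multiplicities $1$ and $d$, and their restrictions to the orthogonal complements of these eigenspaces are positive and unitarily equivalent. Choose $B,A$ so that $BB^\top,AA^\top$ are the negative parts, and $W_1$ so that $W_1W_1^\top,W_1^\top W_1$ are the positive parts. This network has the same conserved operators as $\theta^\infty$, but $\|B\|^2=\frac12$.

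**(iii) Continuous time is needed.** For $d=L=1$, two gradient steps with increments $g$ and $-g$ of $\gamma$ give $\|B\|^2=1-4g^2+5g^4$, which is less than $1$ for small $g\neq0$.

**(iv) The memory is visible at large finite width.** Suppose that $\mathcal L''$ and $\int\big(\|x\|^2+\|x\|\,|\mathcal L'(0,y)|\big)d\rho_t$ are bounded, and that the limit flow exists on $[0,T]$. By Lemmas 3.1 and 3.2 below, the moments of the trained network of width $m$ converge in probability to those of $\theta(T)$. So two data streams with inequivalent limiting trajectories can be told apart from one moment of the final weights, with probability tending to one. We do not give a rate or a stable reconstruction algorithm.

## 3. The entropy formula

### 3.1. Two lemmas on moments

The first lemma is standard random matrix theory.

**Lemma 3.1.** *For every $n$ there is $c>0$ such that $\mathbb P\big(\theta^m\notin\mathcal N_{n,3}(\theta^\infty)\big)\le e^{-cm}$ for large $m$.*

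*Proof.* The event $\|\theta^m\|_{\rm op}>3$ has exponentially small probability [19].

Every moment is a polynomial in quantities $x^\top wy$, where $x,y$ are columns of $A$ or $B$ and $w$ is a word in the middle layers and their transposes. Conditionally on the middle layers, this quantity has variance $O(\|w\|_{\rm op}^2/m)$. Its conditional mean is $m^{-1}\operatorname{tr}w$ if $x,y$ are the same column, and $0$ otherwise.

Independent Gaussian matrices are asymptotically free and circular [20]. This means that $m^{-1}\operatorname{tr}w$ converges in probability to the number of non-crossing pairings of the letters of $w$ that match each $W_\ell$ with a $W_\ell^\top$. These pairings correspond bijectively to closed walks from a root of $\mathfrak F$ with the levels prescribed by $w$: pair each step away from the root with the step that undoes it. Therefore each moment of $\theta^m$ converges in probability to that of $\theta^\infty$.

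On $\{\|\theta\|_{\rm op}\le3\}$, a moment is Lipschitz for $\|\cdot\|$, with a constant independent of $m$. Extend it to all networks of width $m$ with the same constant. Its median converges to the limit just found. Gaussian concentration about the median [12] gives the exponential bound. ∎

In the next lemma we allow feedback, $\dot\gamma=u(t,\lambda)$. Here $u$ is measurable in $t$, and locally bounded and locally Lipschitz in $\lambda$, uniformly in $t$. A fixed path is the case where $u$ does not depend on $\lambda$.

**Lemma 3.2.** *Let $\theta$ be a solution on $[0,T]$, with any initial value. For every $R$ there is $R'$ with the following property. For every $n$ there is $n'\ge n$ such that the solution starting from any $\tilde\theta(0)\in\mathcal N_{n',R}(\theta(0))$ exists on $[0,T]$ and ends in $\mathcal N_{n,R'}(\theta(T))$.*

*Proof.* Put $M=\sup_t\|\theta(t)-\theta(0)\|$ and $R_1=\max(R,\|\theta(0)\|_{\rm op})+M+2$. Let $\theta_j$ be the Euler scheme with step $\tau$ dividing $T$, in which the $j$-th increment of $\gamma$ is $\int_{j\tau}^{(j+1)\tau}u(t,\lambda(\theta_j))\,dt$. Define $\tilde\theta_j$ likewise.

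On operator-norm balls, the vector field is bounded and Lipschitz for $\|\cdot\|$, with constants independent of the hidden spaces. Gronwall's lemma therefore gives the following for small $\tau$. If either a solution or its scheme stays in the ball of radius $R_1$ up to time $T$, then both exist up to that time and differ by at most $C\tau$. Fix $\tau$ so that this error is at most $1$ and changes moments of degree at most $n$ by at most $1/(3n)$.

Each update has rank one. By induction, the vectors that form it are linear combinations of words in the initial weights, applied to vectors of $\mathcal H_{-1}$ or $\mathcal H_{L+1}$. The coefficients depend continuously on finitely many initial moments. Hence so do $\|\theta_j-\theta_0\|$ and each moment of $\theta_j$.

For large $n'$, it follows that $\|\tilde\theta_j-\tilde\theta_0\|\le M+2$ for all $j$, and that the final moments of degree at most $n$ of the two schemes differ by at most $1/(3n)$. The claim holds with $R'=R_1+1$. ∎

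In particular, if two networks have the same moments, any path that can be followed from one can be followed from the other, and the final moments agree.

### 3.2. The change of variables

*Proof of Theorem 2.3.* Put $\Sigma=\|B(T)\|^2-1$. At width $m$, let $\Phi$ be the time-$T$ map of (2.1) driven by the *deterministic* path $\gamma$ of the run. It is a diffeomorphism between open sets, and its inverse is given by the reversed path.

The velocity of $W_\ell$ does not depend on $W_\ell$. Thus the vector field is divergence-free, and $\Phi$ preserves volume. By (2.2), $\Phi$ changes the squared norms of all $L+2$ layers by the same amount. The density of $\theta^m$ is proportional to $\exp(-\frac m2\sum_\ell\|W_\ell\|^2)$.

Let $\mathcal A$ be a Borel subset of the domain of $\Phi$. Suppose that $\|B\|^2$ is within $1/n$ of $1$ on $\mathcal A$, and within $1/n$ of $1+\Sigma$ on $\Phi(\mathcal A)$. Changing variables gives
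$$e^{-\frac{m(L+2)}2(\Sigma+\frac2n)}\,\mathbb P(\mathcal A)\le\mathbb P(\Phi(\mathcal A))\le e^{-\frac{m(L+2)}2(\Sigma-\frac2n)}. \tag{3.1}$$

For the lower bound, fix $n\ge2$ and let $\mathcal A$ consist of the networks of width $m$ in $\mathcal N_{n',3}(\theta^\infty)$, with $n'$ from Lemma 3.2. Then $\Phi(\mathcal A)\subset\mathcal N_{n,R'}(\theta(T))$, and $\mathbb P(\mathcal A)\to1$ by Lemma 3.1.

For the upper bound, apply Lemma 3.2 to the reversed run. Given $R$ and $n$, it provides $n'$ and $R''$ such that $\Phi^{-1}$ is defined on $\mathcal N_{n',R}(\theta(T))$ and maps it into $\mathcal N_{n,R''}(\theta^\infty)$. Use (3.1) with $\mathcal A$ equal to this image.

The neighborhoods decrease in $n$, so letting $n\to\infty$ proves the theorem for all $R\ge R'$. ∎

**Proposition 3.3.** *For every run:*

1. *$\|B(T)\|\ge1$, and equality implies that $\theta(T)$ has the same moments as $\theta^\infty$;*
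2. *at all times, $P_\ell$ is injective for $\ell\le L$, and $\Theta$ is invertible.*

*Proof.* The left-hand side in Theorem 2.3 is nonpositive. If some moment of $\theta(T)$ differs from that of $\theta^\infty$, then $\mathcal N_{n,R}(\theta(T))$ is disjoint from $\mathcal N_{n,3}(\theta^\infty)$ for large $n$. The left-hand side is then negative, by Lemma 3.1. This proves (1).

A run stopped early is a run, so it suffices to prove (2) at time $T$. Suppose that $P_L(T)x=0$ for a unit vector $x$. For large $n$ we then have $\|P_Lx\|^2\le d/n$ on $\mathcal N_{n,R}(\theta(T))$.

For $\theta^m$, the variable $\|P_Lx\|^2$ is a product of $L+1$ variables with the law of $\chi^2_m/m$. Chernoff's bound gives $\mathbb P(\chi_m^2/m\le\varepsilon)\le(e\varepsilon)^{m/2}$. Taking $\varepsilon=(d/n)^{1/(L+1)}$ shows that the left-hand side in Theorem 2.3 is $-\infty$, a contradiction. Hence $P_L$ is injective, and so are the earlier products. Finally, $\Theta\ge P_L^\top P_L$. ∎

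## 4. The last layer

From now on we fix a run. Constants $C$ may depend on it, but not on the spectral parameters $k$ and $z$. This section proves the following statement.

**Proposition 4.1.** *If $\theta(T)$ has the same moments as $\theta^\infty$, then $B(T)=\pm B(0)$.*

### 4.1. Decay and growth estimates

Let $D_re_v=r^{|v|}e_v$.

**Lemma 4.2.** *For every $r\ge1$, the norms of $D_rA$, $D_rB$, $D_rG_\ell$ and $D_rG_\ell^\top$ are bounded on $[0,T]$. The norms of $D_ra_\ell$ and $D_rb_\ell$, for $0\le\ell\le L$, are essentially bounded.*

*Proof.* Let $D$ be diagonal with entries $\min(r^{|v|},M)$, and let $y(t)$ be the sum of the norms of $DA$, $DB$, $DG_\ell$ and $DG_\ell^\top$. Vertices have degree at most three, so $\|D\Lambda D^{-1}\|_{\rm op}\le3r$. Therefore
$$\|Da_0\|\le Cy,\qquad \|Da_\ell\|\le3r\|Da_{\ell-1}\|+Cy,$$
and similarly for $b_\ell$, going downwards. By (2.1), $y(t)\le d+1+C_r\int_0^ty$, with $C_r$ independent of $M$. Apply Gronwall's lemma and let $M\to\infty$. ∎

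There are at most $(d+1)2^j$ vertices with $|v|=j$. So these vectors can be paired with any function on $\mathfrak F$ of at most exponential growth, and the resulting sums converge absolutely.

Delete from $\mathfrak F$ all vertices of level less than $L-1$. The remaining components are half-lines $v_0,v_1,\dots$, where $v_{j+1}$ is a child of $v_j$ and the levels alternate between $L-1$ and $L$. We call them *chains*. One chain starts at $o_*$, and all the others start at level $L-1$.

The point of the next estimate is that it has no exponential growth for imaginary $k$.

**Lemma 4.3.** *Let $(v_j)$ be a chain, let $k\in\mathbb C$, and suppose that $\psi_{j-1}+\psi_{j+1}=k\psi_j$ for $j\ge1$. Then*
$$\Big|\sum_{j:\ v_j\text{ of level }L}\psi_jB_{v_j}(T)\Big|\le C(1+|k|)\big(|\psi_0|+|\psi_1|\big)e^{C|\operatorname{Re}k|}.$$

*Proof.* **Step 1: Folding the chain onto an edge.** If $L\ge2$, each $v_j$ of level $L-1$ carries a *side tree*, formed by its child of level $L-2$ and the descendants of that child. All side trees are canonically isomorphic. If $L=1$, there are none.

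Form a weighted graph from a vertex $p$ of level $L$, a vertex $q$ of level $L-1$, an edge $pq$ of weight $k$, and, if $L\ge2$, one side tree attached to $q$ with unit weights. Let $K$ be its adjacency operator and $K_\ell$ the block from level $\ell-1$ to level $\ell$. Transposes are taken without complex conjugation.

Define a level-preserving linear map $\Omega$ into the $\ell^2$ space of this graph:

- $\Omega e_{v_j}$ is $\psi_je_p$ or $\psi_je_q$, according to the level of $v_j$;
- on the side tree of $v_j$, the map $\Omega$ is $\psi_j$ times the canonical isomorphism;
- on all other vertices, $\Omega$ vanishes.

Since $\psi_j$ grows at most exponentially, $\Omega D_r^{-1}$ is bounded for large $r$.

By the recurrence, $E=\Omega\Lambda-K\Omega$ vanishes on every basis vector, except those of $v_0$ and of its parent, if it has one. On these, its values have norms $|\psi_1-k\psi_0|$ and $|\psi_0|$. Together with Lemma 4.2, this shows that
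$$J_0=\Omega A,\qquad J_\ell=\Omega W_\ell-K_\ell\Omega\quad(1\le\ell\le L),$$
$$J'_L=\Omega B,\qquad J'_\ell=\Omega W_{\ell+1}^\top-K_{\ell+1}^\top\Omega\quad(0\le\ell<L)$$
extend to Hilbert–Schmidt operators. Their energy $\mathcal E=\sum_\ell(\|J_\ell\|^2+\|J'_\ell\|^2)$ satisfies
$$\mathcal E(0)\le\|E\|^2+|\psi_0|^2\le C(1+|k|)^2\big(|\psi_0|+|\psi_1|\big)^2.$$

**Step 2: The energy estimate.** With sums over $0\le\ell\le L$, put
$$x=\sum J_\ell a_{\ell-1},\qquad y=\sum J'_\ell b_{\ell+1},\qquad \alpha=\sum\Omega a_\ell,\qquad \beta=\sum\Omega b_\ell.$$
Then $\|x\|^2+\|y\|^2\le C\mathcal E$.

Let $N=K_1+\dots+K_L$ be the level-raising part of $K$. The recursions for $a_\ell$ and $b_\ell$ read $\alpha=N\alpha+x$ and $\beta=N^\top\beta+y$. Hence
$$\alpha=\Pi x,\qquad \beta=\Pi^\top y,\qquad \Pi=\mathrm{Id}+N+\dots+N^L.$$
A walk whose levels increase uses the edge $qp$ at most once. Thus $\Pi=\Pi_0+k\Pi_1$, where $\Pi_0,\Pi_1$ are real, bounded and independent of $k$.

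By (2.1), $\dot J_\ell=(\Omega b_\ell)a_{\ell-1}^\top$ and $\dot J'_\ell=(\Omega a_\ell)b_{\ell+1}^\top$. Since $a_\ell$ and $b_\ell$ are real,
$$\tfrac12\dot{\mathcal E}=\operatorname{Re}\big(\bar x^\top\beta+\bar y^\top\alpha\big)=\operatorname{Re}\ \bar y^\top(\bar\Pi+\Pi)x\le C(1+|\operatorname{Re}k|)\,\mathcal E.$$
The sum in the statement is the $p$-coordinate of $J'_L(T)$, so Gronwall's lemma concludes the proof. ∎

### 4.2. The conserved operator

By (2.2), the operator
$$H=W_LW_L^\top-BB^\top=\Lambda_L\Lambda_L^\top-e_{o_*}e_{o_*}^\top$$
is constant in time. It is a direct sum over the chains $\mathfrak c$. On the vertices $w_0,w_1,\dots$ of level $L$ of a chain, it is the Jacobi matrix with off-diagonal entries $1$ and diagonal entries $2$. The only exception is the chain of $o_*$, denoted $*$, whose first diagonal entry is $0$.

Let $\nu_{\mathfrak c}$ be the spectral measure of $e_{w_0}$. Its orthonormal polynomials satisfy
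$$\pi_0=1,\qquad \pi_{i+1}=(z-2)\pi_i-\pi_{i-1}\quad(i\ge1),$$
with $\pi_1=z$ if $\mathfrak c=*$, and $\pi_1=z-2$ otherwise.

For $\mathfrak c\ne*$, the measure $\nu_{\mathfrak c}$ is the semicircle law $\nu$ on $[0,4]$. Its Stieltjes transform $g(z)=\int(z-x)^{-1}d\nu(x)$ satisfies $g+1/g=z-2$. By Schur's complement formula, the transform of $\nu_*$ is $1/(z-g)$. The boundary values on $(0,4)$ satisfy $|g|=1$ and $2\operatorname{Re}g=z-2$, so $|z-g|^2=1+2z$. Therefore
$$\nu_*(dz)=\frac{\nu(dz)}{1+2z}\quad\text{on }(0,4). \tag{4.1}$$
The remaining mass of $\nu_*$ is an atom at $-\frac12$, with eigenvector $((-\frac12)^i)_{i\ge0}$.

*Proof of Proposition 4.1.* For each chain, let
$$f_{\mathfrak c}(z)=\sum_iB_{w_i}(T)\,\pi_i(z).$$
We have $|\pi_i(z)|\le(|z|+3)^i$ and $|w_i|\ge i$. By Lemma 4.2 and the Cauchy–Schwarz inequality, each $f_{\mathfrak c}$ is entire and $\sum_{\mathfrak c}|f_{\mathfrak c}|^2$ converges locally uniformly. The spectral measure of $H$ at $B(T)$ is $\sum_{\mathfrak c}f_{\mathfrak c}^2\,\nu_{\mathfrak c}$.

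The numbers $B^\top H^jB$ are linear combinations of moments. By hypothesis, the spectral measure at $B(T)$ therefore equals the one at $B(0)$, which is $\nu_*$. From (4.1) we get
$$f_*(z)^2+(1+2z)\sum_{\mathfrak c\ne*}f_{\mathfrak c}(z)^2=1, \tag{4.2}$$
first on $(0,4)$ and then, by analytic continuation, on $\mathbb C$. The functions are real on $\mathbb R$, so $|f_{\mathfrak c}|\le1$ on $[0,\infty)$.

Next, let $z=k^2$ with $|k|\ge1$. Assign the value $\pi_i(z)$ to $w_i$. To each vertex of level $L-1$ of the chain, assign $1/k$ times the sum of the values at its neighbors in the chain. This sequence satisfies the recurrence of Lemma 4.3, and $|\psi_0|+|\psi_1|\le3|k|$. Hence
$$|f_{\mathfrak c}(k^2)|\le C(1+|k|)^2e^{C|\operatorname{Re}k|}.$$

Thus $f_{\mathfrak c}(z)=O(1+|z|)$ on the whole real axis, and $f_{\mathfrak c}$ has order at most $\frac12$. The Phragmén–Lindelöf principle, applied to $f_{\mathfrak c}(z)/(z\pm i)$ in the two half-planes, shows that $f_{\mathfrak c}$ is a polynomial. Being bounded on $[0,\infty)$, it is constant. Now (4.2) forces $f_{\mathfrak c}=0$ for $\mathfrak c\ne*$ and $f_*=\pm1$. This means that $B(T)=\pm e_{o_*}$. ∎

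## 5. Proof of the main results

### 5.1. Equations driven by tree-like paths

The following fact is familiar from the theory of signatures [9, 4]. We prove the version we need. Equations are understood in the Riemann–Stieltjes sense.

**Lemma 5.1.** *Consider an equation $dy=f(y)\,dx$ in Banach spaces, with $x$ Lipschitz and $f$ locally Lipschitz on an open set.*

1. *If $x$ factors through a continuous map $\phi$ onto a real tree, then so does any solution $y$.*
2. *Solutions with the same initial value, driven by equivalent paths, are equivalent. In particular, they have the same endpoint.*

*Proof.* The ranges of the given solutions are compact. After multiplying $f$ by a cutoff, we may assume that it is bounded and globally Lipschitz.

Write $x=\bar x\circ\phi$. The map $\bar x$ is continuous, because $\phi$ is a quotient map. Between times $s<t$, the path $\phi$ visits every point of the arc $[\phi(s),\phi(t)]$, and the first visits occur in order. Hence the length of $\bar x$ along this arc is at most $C|t-s|$.

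For a point $p$ of the tree, define $\bar y(p)$ by solving the equation from $y(0)$ along the arc $[\phi(0),p]$, driven by $\bar x$. Any arc consists of a piece of one such arc run backwards, followed by a piece of another. So $\bar y$ solves the equation along every arc, and
$$\bar y(\phi(t))-\bar y(\phi(s))=f\big(\bar y(\phi(s))\big)\big(x(t)-x(s)\big)+O(|t-s|^2).$$
Summing over partitions shows that $\bar y\circ\phi$ solves the equation driven by $x$. By uniqueness it equals $y$, which proves (1).

For (2), solve along the first path followed by the reverse of the second. By (1), this solution is tree-like and returns to its initial value. By backward uniqueness, its second part is the reverse of the second solution. ∎

### 5.2. A hyperbolic development in the last three layers

Put
$$X=W_{L-1},\qquad F=W_LW_{L-1},\qquad \eta=a_{L-2},\qquad Q=X^\top X+\|B\|^2\,\mathrm{Id}.$$
For $L=1$, we have $X=A$ and $\eta=\dot\gamma$. From (2.1),
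$$\dot X=W_L^\top B\eta^\top,\qquad \dot F=B\eta^\top Q+HB\eta^\top,\qquad \dot B=F\eta. \tag{5.1}$$

On $\mathcal H_{L-2}\oplus\mathbb R$, complexified when necessary, define
$$\mathcal M_t(z)=\begin{pmatrix}0&(z+Q)\eta\\ \eta^\top&0\end{pmatrix},\qquad \sigma=\begin{pmatrix}\mathrm{Id}&0\\0&-1\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}0\\1\end{pmatrix}.$$
For $s,t\in[0,T]$, let $\Gamma_{t,s}(z)$ solve $\partial_t\Gamma_{t,s}=\mathcal M_t\Gamma_{t,s}$ with $\Gamma_{s,s}=\mathrm{Id}$. It is invertible and entire in $z$.

**Lemma 5.2.** *The following hold.*

1. *For $k\in\mathbb C$, we have $\|\Gamma_{t,s}(k^2)\|_{\rm op}\le C(1+|k|)\,e^{C|t-s||\operatorname{Re}k|}$.*
2. *Let $Y=(F,B)$ and, for real $z>\|H\|_{\rm op}$, let*
$$\mathcal R_t(z)=\begin{pmatrix}z+X^\top X&0\\0&-1\end{pmatrix}+Y^\top(z-H)^{-1}Y.$$
*Then $\mathcal R_t=\Gamma_{t,s}\mathcal R_s\Gamma_{t,s}^\top$.*
3. *If $B(T)=\pm B(0)$, then $\mathbf e^\top\Gamma_{T,0}(z)\mathbf e=\pm1$ for all real $z$.*

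*Proof.* (1) The case $|k|\le1$ is clear. For $|k|\ge1$, let $\Delta=\operatorname{diag}(k\,\mathrm{Id},1)$. Then
$$\Delta^{-1}\mathcal M_t(k^2)\Delta=k\begin{pmatrix}0&\eta\\ \eta^\top&0\end{pmatrix}+O(1).$$
The Hermitian part has norm at most $C(1+|\operatorname{Re}k|)$. Apply Gronwall's lemma and undo the conjugation.

(2) Call the two summands $\mathcal R^1$ and $\mathcal R^2$, and put
$$\mu=F^\top B,\qquad \Xi=\begin{pmatrix}\mu\eta^\top+\eta\mu^\top&\|B\|^2\eta\\ \|B\|^2\eta^\top&0\end{pmatrix}.$$
Since $\frac d{dt}X^\top X=\mu\eta^\top+\eta\mu^\top$, we have
$$\dot{\mathcal R}^1=\mathcal M\mathcal R^1+\mathcal R^1\mathcal M^\top+\Xi.$$
By (5.1), $\dot Y=Y\mathcal M^\top-(z-H)(B\eta^\top,0)$. The sum of $Y^\top(B\eta^\top,0)$ and its transpose is $\Xi$. Hence
$$\dot{\mathcal R}^2=\mathcal M\mathcal R^2+\mathcal R^2\mathcal M^\top-\Xi.$$
Adding the two identities proves (2).

(3) We construct functions $\psi$ and $\chi$ on the vertices of levels $L$ and $L-1$, respectively, that satisfy pointwise
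$$\psi(o_*)=1,\qquad \Lambda_L^\top\psi=\chi,\qquad \Lambda_L\chi=z\psi+e_{o_*},\qquad X(0)^\top\chi=0.$$
If $L=1$, the last condition sets $\chi(o_i)=0$. Apart from these values at the roots, each scalar equation is attached to a vertex. It gives the value at one child in terms of values at that vertex and its parent. Every unknown is assigned exactly once in this way. So a solution exists, and its value at $v$ is at most $(|z|+2)^{|v|}$ in modulus. It satisfies $H\psi=z\psi$ and $F(0)^\top\psi=0$.

By Lemma 4.2, we may pair (5.1) with $\psi$. Let $\zeta=(F-F(0))^\top\psi\in\mathcal H_{L-2}$ and $\omega=B^\top\psi$. Then
$$\dot\zeta=(z+Q)\eta\,\omega,\qquad \dot\omega=\eta^\top\zeta,\qquad \zeta(0)=0,\quad\omega(0)=1.$$
Thus $(\zeta,\omega)=\Gamma_{t,0}(z)\mathbf e$, and $\omega(T)=\pm1$ by hypothesis. ∎

Part (2) is the key identity. It shows that, for large $z$, the propagator is an exact isometry between Lorentz forms, in spite of the potential $Q$.

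### 5.3. The case of equality

We use two classical results.

**Theorem A** (Ahlfors–Heins [1]; see also Hayman [10]). *Let $h\not\equiv-\infty$ be subharmonic in $\{\operatorname{Re}k>0\}$, and suppose that $\delta=\sup h(k)/\operatorname{Re}k$ is finite. Then $h(k)/k\to\delta$ as $k\to+\infty$ along the real axis, outside a set of finite logarithmic measure.*

**Theorem B** (see [25, Chapter 3]). *A path-connected metric space is a real tree if any four of its points satisfy*
$$\delta(p_1,p_2)+\delta(p_3,p_4)\le\max\big\{\delta(p_1,p_3)+\delta(p_2,p_4),\ \delta(p_1,p_4)+\delta(p_2,p_3)\big\}. \tag{5.2}$$

**Proposition 5.3.** *If $B(T)=\pm B(0)$, then $\gamma$ is tree-like.*

*Proof.* **Step 1: Curves in hyperbolic space.** Let $\mathbb H$ be the set of lines in $\mathcal H_{L-2}\oplus\mathbb R$ on which $\sigma$ is negative, with the metric
$$\cosh\operatorname{dist}(x,y)=\frac{|x^\top\sigma y|}{\sqrt{(x^\top\sigma x)(y^\top\sigma y)}}.$$
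Any four points lie in a real hyperbolic space of dimension at most three. They therefore satisfy (5.2) up to an absolute additive constant.

An invertible operator $g$ with $g\sigma g^\top=\sigma$ acts on $\mathbb H$ isometrically. It is the product of a boost and an orthogonal map fixing the line of $\mathbf e$, so
$$\log\|g\|_{\rm op}=\operatorname{dist}(\mathbf e,g\mathbf e).$$

For large real $k$, we have $\widehat{\mathcal R}_t:=\Delta^{-1}\mathcal R_t(k^2)\Delta^{-1}=\sigma+O(k^{-2})$, uniformly in $t$. Define $U_t=(\widehat{\mathcal R}_t\sigma)^{1/2}$ by the binomial series. Then $U_t=\mathrm{Id}+O(k^{-2})$ and $U_t^\top=\sigma U_t\sigma$, so $U_t\sigma U_t^\top=\widehat{\mathcal R}_t$. By Lemma 5.2(2), the operators
$$g_{t,s}=U_t^{-1}\Delta^{-1}\Gamma_{t,s}(k^2)\Delta U_s$$
satisfy $g_{t,s}\sigma g_{t,s}^\top=\sigma$. Also $g_{t,s}=g_{t,0}g_{s,0}^{-1}$. The points $x_t(k)=g_{t,0}^{-1}\mathbf e$ of $\mathbb H$ thus satisfy
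$$\operatorname{dist}\big(x_s(k),x_t(k)\big)=\log\|g_{t,s}\|_{\rm op}=\log\|\Gamma_{t,s}(k^2)\|_{\rm op}+O(\log k). \tag{5.3}$$

**Step 2: The limiting tree.** The function
$$h_{s,t}(k)=\log\|\Gamma_{t,s}(k^2)\|_{\rm op}-\log|1+k|-C_0$$
is subharmonic in the right half-plane. By Lemma 5.2(1), it is at most $C|t-s|\operatorname{Re}k$ if $C_0$ is large enough. Set
$$\delta(s,t)=\sup_{\operatorname{Re}k>0}\frac{h_{s,t}(k)}{\operatorname{Re}k}\le C|t-s|.$$

By Theorem A and (5.3), $k^{-1}\operatorname{dist}(x_s(k),x_t(k))\to\delta(s,t)$ outside a set of finite logarithmic measure. For finitely many pairs $(s,t)$, a single sequence $k\to\infty$ avoids all the exceptional sets. Hence $\delta$ is a pseudometric that satisfies (5.2).

Let $\phi$ be the projection of $[0,T]$ onto the associated metric space. It is Lipschitz, so this space is path-connected. By Theorem B, it is a real tree.

**Step 3: The path in the tree is closed.** By Lemma 5.2(3),
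$$\pm1=\mathbf e^\top\Gamma_{T,0}(k^2)\mathbf e=(\sigma U_T^\top\mathbf e)^\top\sigma\,g_{T,0}\,(U_0^{-1}\mathbf e).$$
The vectors $-\sigma U_T^\top\mathbf e$ and $U_0^{-1}\mathbf e$ tend to $\mathbf e$ as $k\to\infty$. The formula for the metric and the triangle inequality give $\operatorname{dist}(\mathbf e,g_{T,0}\mathbf e)\to0$. Thus $\delta(0,T)=0$, that is, $\phi(0)=\phi(T)$.

**Step 4: A path that factors through the tree.** Suppose that $\phi(s)=\phi(t)$. Then $h_{s,t}\le0$, so $\|\Gamma_{t,s}(z)\|_{\rm op}\le C(1+|z|)^{1/2}$ on $\mathbb C$. By Liouville's theorem,
$$\Gamma_{t,s}=\begin{pmatrix}Z&x\\y^\top&c\end{pmatrix}$$
is independent of $z$, and it is real.

Let $z\to+\infty$ in Lemma 5.2(2). The lower right entry reads
$$-1=z\|y\|^2+\|X(s)y\|^2-c^2+o(1),$$
so $y=0$ and $c^2=1$. The upper right entry then gives $x=0$. Hence $\Gamma_{t,s}$ commutes with $\sigma$. Writing $\Gamma_t=\Gamma_{t,0}(0)$, we conclude that the Lipschitz path
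$$S_t=\Gamma_t^{-1}\sigma\Gamma_t$$
factors through $\phi$.

**Step 5: Recovering the run from $S$.** Since $\mathcal M_t$ anticommutes with $\sigma$, we have $\dot S=2\Gamma^{-1}\sigma\mathcal M(0)\Gamma$. Therefore
$$\dot\Gamma=\tfrac12\sigma\Gamma\dot S,\qquad (\eta^\top,0)=\tfrac12\,\mathbf e^\top\sigma\Gamma\dot S\,\Gamma^{-1}.$$
By Proposition 3.3(2), we also have
$$\dot\gamma=(P_{L-2}^\top P_{L-2})^{-1}P_{L-2}^\top\eta.$$
Together with (2.1), these identities show that $y=(\Gamma,\gamma,\theta-\theta^\infty)$ solves an equation $dy=f(y)\,dS$. The function $f$ is locally Lipschitz on the open set where $\Gamma$ is invertible and $P_{L-2}$ is injective. By Lemma 5.1, $\gamma$ factors through $\phi$. By Step 3, it is tree-like. ∎

### 5.4. Conclusion

*Proof of Theorem 2.1.* The inequality is Proposition 3.3(1). That proposition, followed by Propositions 4.1 and 5.3, gives (a)⇒(c). Lemma 5.1 applied to (2.1) gives (c)⇒(b) and (c)⇒(d), and (b)⇒(a) is trivial.

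Finally, $d\gamma=\Theta^{-1}d\lambda$ by (2.3) and Proposition 3.3(2). So $(\gamma,\theta)$ solves an equation driven by $\lambda$, and Lemma 5.1 gives (d)⇒(c). ∎

*Proof of Theorem 2.2.* Apply Lemma 5.1(2) to the same two equations, driven by $\gamma$ and by $\lambda$. This gives (c)⇔(d) and (c)⇒(b). Clearly (b)⇒(a).

Assume (a). The reverse of $\tilde\gamma$ leads from $\tilde\theta(\tilde T)$ to $\theta^\infty$. By Lemma 3.2, its increments can also be followed from $\theta(T)$, and they lead to a network with the moments of $\theta^\infty$. Appending this piece to the first run produces a run that ends with $\|B\|=1$. By Theorem 2.1 its path is tree-like, which is (c). ∎

*Proof of Corollary 2.4.* **Step 1: Convergence.** On each of the $d$ trees rooted at level $0$, the conserved operator $W_1^\top W_1-AA^\top$ is the exceptional Jacobi matrix of Section 4.2. It thus equals $-\frac12$ on a subspace of dimension $d$, where $\|A^\top v\|^2\ge\frac12\|v\|^2$. Hence $A^\top A\ge\frac12\mathrm{Id}$. By Theorem 2.1,
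$$\Theta\ge\|B\|^2A^\top A\ge\tfrac12\mathrm{Id}.$$

For fixed data, the excess risk is comparable to $\|\xi\|^2$, and its derivative is $-\xi^\top\Theta\xi$. So both decay exponentially. If $\lambda^*$ minimizes the risk, then $\lambda\cdot\xi$ is twice the excess risk plus $\lambda^*\cdot\xi$, and it decays exponentially too. By (2.2), $\|A\|$, $\|B\|$ and $\|W_1\|_{\rm op}$ stay bounded.

Both solutions therefore exist for all times and converge. After a time change onto a compact interval, they are runs.

**Step 2: The limits differ.** Suppose that they have the same moments. By Theorem 2.2 and Lemma 5.1, the path of weights along the first run, followed by the second run reversed, factors through a loop $\phi$ in a real tree.

On $[0,T_1]$ the risk for $\rho$ strictly decreases, so $\phi$ is injective there and traces an arc. The rest of the loop connects the two ends of this arc, and so covers it. One of the two trajectories trained on $\tilde\rho$ therefore passes through points $\theta(t_n)$ with $t_n\downarrow0$. By compactness, a subsequence of the passage times converges to a time at which that trajectory is at $\theta^\infty$.

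This time corresponds to a finite training time, since $\theta^\infty$ does not minimize the risk for $\tilde\rho$. The predictor there is $0$ and has velocity $3\int xy\,d\tilde\rho$. On the other hand,
$$\lambda(t_n)=3t_n\int xy\,d\rho+o(t_n).$$
The two integrals are therefore parallel, contrary to the hypothesis. ∎

## References

[1] L. Ahlfors, M. Heins, *Questions of regularity connected with the Phragmén–Lindelöf principle*, Ann. of Math. 50 (1949).

[2] S. Arora, N. Cohen, E. Hazan, *On the optimization of deep networks: implicit acceleration by overparameterization*, ICML 2018.

[3] S. Azulay et al., *On the implicit bias of initialization shape: beyond infinitesimal mirror descent*, ICML 2021.

[4] H. Boedihardjo, X. Geng, T. Lyons, D. Yang, *The signature of a rough path: uniqueness*, Adv. Math. 293 (2016).

[5] B. Bordelon, C. Pehlevan, *Deep linear network training dynamics from random initialization: data, width, depth, and hyperparameter transfer*, arXiv:2502.02531.

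[6] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli, *Infinite-width limit of deep linear neural networks*, arXiv:2211.16980.

[7] S. Du, W. Hu, J. Lee, *Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced*, NeurIPS 2018.

[8] F. Gamboa, J. Nagel, A. Rouault, *Sum rules via large deviations*, J. Funct. Anal. 270 (2016).

[9] B. Hambly, T. Lyons, *Uniqueness for the signature of a path of bounded variation and the reduced path group*, Ann. of Math. 171 (2010).

[10] W. K. Hayman, *Questions of regularity connected with the Phragmén–Lindelöf principle*, J. Math. Pures Appl. 35 (1956).

[11] C. Jarzynski, *Nonequilibrium equality for free energy differences*, Phys. Rev. Lett. 78 (1997).

[12] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[13] T. Lyons, W. Xu, *Hyperbolic development and inversion of signature*, arXiv:1507.00286.

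[14] S. Marcotte, R. Gribonval, G. Peyré, *Abide by the law and follow the flow: conservation laws for gradient flows*, NeurIPS 2023.

[15] S. Marcotte, G. Peyré, R. Gribonval, *Intrinsic training dynamics of deep neural networks*, arXiv:2508.07370.

[16] F. Medwed, *Recovering the length of a path from its signature*, arXiv:2611.08030.

[17] A. Schell, *The path signature as a vector measure*, arXiv:2612.48865.

[18] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry, *Global convergence in deep networks via the second law of thermodynamics*, arXiv:2610.24775.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] D. Voiculescu, *Limit laws for random matrices and free products*, Invent. Math. 104 (1991).

[21] G. Yang, E. Hu, *Tensor Programs IV: feature learning in infinite-width neural networks*, ICML 2021.

[22] J. Yi, L. You, *Lost in discretization: which conservation laws survive gradient steps?*, arXiv:2612.47272.

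[23] J. Yu, Y. He, A. Goyal, S. Arora, *On the impossibility of retrain equivalence in machine unlearning*, arXiv:2510.16629.

[24] L. Ziyin, Y. Ren, A. Levine, I. Chuang, *Thermodynamic irreversibility of training algorithms*, arXiv:2605.21933.

[25] S. N. Evans, *Probability and Real Trees*, Lecture Notes in Mathematics 1920, Springer, 2008.
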